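Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# The Last Iterate of a Modified PRP Projection Algorithm: Rates and Counterexamples

## Abstract

This paper studies the last iterate of the modified PRP projection algorithm of Yuan et al. for monotone equations. The algorithm is run with zero tolerance and first trial step $\gamma$, from points within a fixed distance of a solution. Suppose that its parameter $u_3$ is at most 1, as in the original experiments. For $1/E$-cocoercive equations in three or more variables, the worst residual of the $K$-th iterate then has the following exact order: 1) $K^{-1/2}$ if $\gamma E<1$; 2) $K^{-1/4}$ if $\gamma E=1$; 3) a positive constant if $\gamma E>1$. Under the same condition on $u_3$, this threshold also decides uniform convergence on monotone $E$-Lipschitz equations in each fixed dimension $n\ge2$. Two further results hold for every $u_3>0$ and in two variables. If $\gamma E>1$, convergence can be arbitrarily slow on a single cocoercive equation, not necessarily differentiable. If $\gamma E$ is large enough, uniform convergence fails even for gradients of convex functions.

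## 1. Introduction

Conjugate gradient directions combined with a hyperplane projection are a standard tool for the system

$$q(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $q$ is monotone and Lipschitz continuous with constant $E$. Given a direction $d_k$, these methods compute

$$w_k=x_k+\alpha_kd_k,\qquad x_{k+1}=x_k-\frac{q(w_k)^T(x_k-w_k)}{\|q(w_k)\|^2}\,q(w_k). \tag{2}$$

This scheme is due to Solodov and Svaiter [1]. Li and Li [2] take $\alpha_k$ to be the largest of $\gamma,\rho\gamma,\rho^2\gamma,\dots$ for which

$$-q(w_k)^Td_k\ge\sigma\alpha_k\|q(w_k)\|\,\|d_k\|^2. \tag{3}$$

Yuan et al. [3] combine Eqs (2) and (3) with a modified PRP direction built on the formulas of Wei et al. [4] and Zhang [5]. Their convergence theorem states that $\liminf\|q(x_k)\|=0$. Standard estimates turn this into a full limit and bound the *best* of the first $K$ residuals by $O(K^{-1/4})$ (Lemma 0.1). We ask whether the theorem can be improved further, to a bound on the *last* residual.

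For the extragradient method this question is well understood. Golowich et al. [6] obtain the exact order $K^{-1/2}$ for maps with a Lipschitz Jacobian. Gorbunov et al. [7] remove that hypothesis by proving that the residual decreases, and they record the same rate for forward steps on cocoercive maps. Cai et al. [8] and Upadhyaya et al. [9] treat constrained and composite problems. Shen and Kılınç-Karzan [10] retain the last-iterate rate with adaptive steps, and Yoon et al. [11] study Polyak-type update steps. To our knowledge, the last iterate of the algorithm of [3] has not been analyzed.

Let $W_K$ be its worst value of $\|q(x_K)\|$ over $1/E$-cocoercive maps, with zero tolerance and a bounded initial distance to a solution. For $u_3\le1$ and $n\ge3$ we prove, with constants independent of $n$,

$$W_K\asymp\begin{cases}K^{-1/2}&\text{if }\gamma E<1,\\ K^{-1/4}&\text{if }\gamma E=1,\\ 1&\text{if }\gamma E>1.\end{cases} \tag{4}$$

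Thus the line search cannot protect the last iterate against a trial step that is even slightly too long.

Two features of the direction of [3] enter the proofs. The numerator of its conjugate parameter is quadratically small in the change of the residual, which lets the upper bounds reach $\gamma E=1$. The positivity of that parameter drives our counterexample for convex functions.

Section 2 recalls the algorithm. Section 3 proves the upper bounds, and Section 4 shows that their orders are attained. Section 5 constructs the examples above the threshold.

## 2. The algorithm for nonlinear equations

Write $q_k=q(x_k)$ and $y_k=q_{k+1}-q_k$. The direction of [3] is given by

$$\beta_k=\frac{\min\Big\{|q_k^Ty_{k-1}|,\ u_3\Big(\|q_k\|^2-\frac{\|q_k\|}{\|q_{k-1}\|}|q_k^Tq_{k-1}|\Big)\Big\}}{u_4\|d_{k-1}\|\|y_{k-1}\|+\|q_{k-1}\|^2} \tag{5}$$

and

$$d_k=-q_k+m_k,\qquad m_1=0,\qquad m_k=\beta_k\Big(d_{k-1}-\frac{q_k^Td_{k-1}}{\|q_k\|^2}q_k\Big)\quad(k\ge2). \tag{6}$$

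**Algorithm 1** (Algorithm 5.1 of [3] with zero tolerance)

**Step 1:** Choose $x_1\in\mathbb R^n$, $\rho\in(0,1)$ and $\sigma,\gamma,u_3,u_4>0$. Put $k=1$.

**Step 2:** Stop if $q_k=0$. Otherwise obtain $d_k$ from Eq (6), and $\alpha_k$, $w_k$ from Eq (3).

**Step 3:** If $q(w_k)=0$, put $x_{k+1}=w_k$ and stop. Otherwise obtain $x_{k+1}$ from Eq (2), increase $k$ and return to Step 2.

If the algorithm stops, all later iterates are defined to be the zero found. Statements about step $k$ refer to steps in which the projection is carried out. The experiments in [3] use $u_3=1$ and $u_4=0.02$.

Put $\nu_k=q(w_k)/\|q(w_k)\|$ and $t_k=\nu_k^T(x_k-w_k)$, with $t_0=0$. Eqs (2) and (3) become

$$x_{k+1}=x_k-t_k\nu_k,\qquad t_k\ge\sigma\|x_k-w_k\|^2, \tag{7}$$

and for every $z$,

$$\|x_{k+1}-z\|^2=\|x_k-z\|^2-t_k^2-2t_k\nu_k^T(w_k-z). \tag{8}$$

Replacing $(q,\gamma)$ by $(cq,\gamma/c)$ with $c>0$ leaves the iterates unchanged. We may therefore normalize either $E$ or $\gamma$ to 1.

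## 3. Convergence analysis

We use three classes of maps. The class $\mathcal M(E)$ consists of the monotone $E$-Lipschitz maps. The class $\mathcal C(E)$ consists of the $1/E$-cocoercive maps, for which every $s=x-z$ and $y=q(x)-q(z)$ satisfy

$$\|y\|^2\le E\,y^Ts,\qquad\text{equivalently}\qquad\|2y-Es\|\le E\|s\|. \tag{9}$$

The second form shows that the constants $E$ add when maps are added. The class $\mathcal G(E)$ consists of the $E$-Lipschitz gradients of convex functions. It is known that $\mathcal G(E)\subset\mathcal C(E)\subset\mathcal M(E)$ [12].

**Assumption 3.1**

1. The map $q$ belongs to $\mathcal M(E)$.
2. It has a zero $x^*$ with $\|x_1-x^*\|\le R$, where $R>0$ is fixed.

For $\mathcal F\in\{\mathcal G,\mathcal C,\mathcal M\}$, let $W_K(\mathcal F,n)$ be the supremum of $\|q_K\|$ over $q\in\mathcal F(E)$ on $\mathbb R^n$ and all such $x_1$. Adding zero components shows that it is nondecreasing in $n$. Implied constants depend only on $E$, $R$ and the parameters of the algorithm.

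The first lemma collects estimates of the kind used in [1–3].

**Lemma 0.1** Let $N=1+u_3/u_4$. For any nonzero vectors $q_k$, Eqs (5) and (6) give

$$m_k^Tq_k=0,\qquad\|d_k\|\le N\|q_k\|,\qquad\|m_{k+1}\|\le u_3N\frac{\|y_k\|^2}{\|q_k\|}. \tag{10}$$

Under Assumption 3.1 there is a constant $\underline\alpha>0$ such that

$$\|x_k-x^*\|\le R,\qquad\sum_kt_k^2\le R^2,\qquad\alpha_k\ge\underline\alpha,\qquad t_k\ge\sigma\underline\alpha^2\|q_k\|^2. \tag{11}$$

In particular, $\sum_k\|q_k\|^4=O(1)$.

**Proof** Orthogonality follows from Eq (6). Let $\theta$ be the angle between $q_k$ and $q_{k+1}$. The numerator of $\beta_{k+1}$ is at most

$$u_3\|q_{k+1}\|^2(1-|\cos\theta|)\le u_3\|q_{k+1}\|^2\sin^2\theta,$$

and $\|q_{k+1}\|\sin\theta\le\|y_k\|$. Keeping only the first term of the denominator gives $\|m_{k+1}\|\le(u_3/u_4)\|q_{k+1}\|$. This also holds when $y_k=0$, since then $\beta_{k+1}=0$. Keeping only the second term gives the last bound in Eq (10).

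Monotonicity gives $\nu_k^T(w_k-x^*)\ge0$, so Eq (8) yields the first two bounds in Eq (11). If a trial point $w=x_k+\alpha d_k$ is rejected, then

$$\|q_k\|^2-\alpha E\|d_k\|^2\le-q(w)^Td_k<\sigma\alpha\|q(w)\|\|d_k\|^2.$$

Here $\|q(w)\|\le ER(1+\gamma EN)$ and $\|d_k\|\le N\|q_k\|$. Hence rejected steps are bounded below, and so are accepted ones. The last bound follows from Eq (7) and $\|d_k\|\ge\|q_k\|$. ∎

For the parameters tested in [3], the trust region bound stated there is $\|d_k\|\le201\|q_k\|$. When $\gamma E\le1$, the next lemma replaces 201 by $\sqrt5/2$.

**Lemma 0.2** Let Assumption 3.1 hold with $E=1$, and let $\gamma\le1$ and $u_3\le1$. Then

$$\|m_k\|\le\tfrac12\|q_k\|,\qquad\|m_k\|\le t_{k-1}. \tag{12}$$

**Proof** Both bounds hold for $k=1$. Assume the first at index $k$, and let $q_{k+1}\ne0$. All relations below are homogeneous, so we take $\|q_k\|=1$ and drop the index $k$. Then $\|d\|^2\le5/4$. Put

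$$r=\|q_{k+1}\|,\qquad T=-\nu^Td>0,\qquad Z=\|d\|^2-T^2,\qquad a=\nu^Tq_k,$$

and write $q_{k+1}=a'\nu+b$ with $b\perp\nu$.

We have $t=\alpha T$ and $w-x_{k+1}=\alpha(d+T\nu)\perp\nu$. Applying Lipschitz continuity and monotonicity to the pairs $(x_k,x_{k+1})$ and $(w,x_{k+1})$ gives

$$\|y\|\le t\le T,\qquad a'\le a,\qquad(a'-\|q(w)\|)^2+\|b\|^2\le Z,\qquad-q_{k+1}^Td\ge Ta'. \tag{13}$$

If $a'\le0$, then $r^2\le Z$. Otherwise $r^2\le a^2+Z$. In both cases $r\le3/2$.

Let $\theta$ be as in Lemma 0.1, let $u=r(1-|\cos\theta|)$, and let $p$ be the component of $d$ orthogonal to $q_{k+1}$. Eq (5) and the law of cosines give

$$\|m_{k+1}\|\le ru\|p\|,\qquad2u+(1-r)^2\le\|y\|^2. \tag{14}$$

Since $\|y\|\le\|d\|$, we obtain $\|m_{k+1}\|\le\frac34\|y\|^2\|d\|\le\frac{15}{16}\|y\|\le t$. This is the second bound.

For the first, suppose that $u\|p\|>1/2$. Then $u>1/\sqrt5$, so $S=5/4-2u$ is less than $0.36$. Eqs (13) and (14) give $Z+(1-r)^2\le S$. Therefore $S\ge0$ and

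$$Z\le S-(1-r)^2=\frac{r^2S-(r-1+S)^2}{1-S}\le\frac{r^2S}{1-S}<r^2.$$

This forces $a'>0$. The last inequality in Eq (13) now gives

$$\|p\|^2\le\|d\|^2-\frac{T^2a'^2}{r^2}=Z+\frac{T^2\|b\|^2}{r^2}\le S+\frac54\cdot\frac S{1-S}\le3S.$$

Consequently $u^2\|p\|^2\le\frac34S(\frac54-S)^2\le\frac{125}{576}<\frac14$, a contradiction. ∎

The analyses in [7, 9] use the residual itself as a decreasing quantity. Here we add a correction for the conjugate term.

**Lemma 0.3** Under the conditions of Lemma 0.2, let $q\in\mathcal C(1)$. Then

$$V_k=\|q_k\|^2+\tfrac43\|m_k\|\|q_k\|$$

is nonincreasing. In particular, $\|q_K\|^2\le\frac53\|q_k\|^2$ for $k\le K$.

**Proof** Keep the preceding normalization and notation. Put $\tau=\|m_k\|\le1/2$, $\mu=\nu^Tm_k=a-T$ and $\Delta=a-a'\ge0$. Cocoercivity gives $\Delta^2\le\|y\|^2\le T\Delta$, so $\Delta\in[0,T]$. By Eq (13) and convexity in $\Delta$,

$$r^2+\|y\|^2\le Z+(a-\Delta)^2+T\Delta\le1+\tau^2+\max\{2a\mu-\mu^2,\ \mu^2\}.$$

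Because $m_k\perp q_k$, there is $\varphi\in[0,\pi/2]$ with $|\mu|=\tau\sin\varphi$ and $|a|\le\cos\varphi$. Hence

$$\tau^2+2a\mu-\mu^2\le\tau\big(\tfrac12\cos^2\varphi+\sin2\varphi\big)\le\tfrac{1+\sqrt{17}}4\,\tau\le\tfrac43\tau.$$

Also $\tau^2+\mu^2\le\tau$. It follows that

$$r^2+\|y\|^2\le V_k\le\tfrac53. \tag{15}$$

Next, $\|p\|\le\sin\theta+\frac12$ and $r\sin\theta\le\|y\|$. Using Eq (14) and $r\|y\|\le\frac13r^2+\frac34\|y\|^2$, we find

$$\tfrac43r\|m_{k+1}\|\le\tfrac23\|y\|^2\big(r\|y\|+\tfrac12r^2\big)\le\tfrac59\|y\|^2\big(r^2+\|y\|^2\big)\le\|y\|^2.$$

Together with Eq (15), this gives $V_{k+1}\le V_k$. ∎

**Theorem 0.1** Let $u_3\le1$. Uniformly in $n$, we have $W_K(\mathcal C,n)=O(K^{-1/2})$ if $\gamma E<1$, and $W_K(\mathcal C,n)=O(K^{-1/4})$ if $\gamma E=1$.

**Proof** Take $E=1$ and assume $q_K\ne0$. Lemmas 0.1 and 0.3 give $(K-1)\|q_K\|^4=O(1)$, which is the second claim. For $\gamma<1$, Lipschitz continuity gives

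$$\|q(w_k)\|\,t_k/\alpha_k=-q(w_k)^Td_k\ge(1-\gamma)\|q_k\|^2-\|m_k\|^2.$$

By Eq (12), $\|q(w_k)\|\le3\|q_k\|$ and $\|m_k\|^2\le t_{k-1}\|q_k\|$. Thus

$$(1-\gamma)\|q_k\|\le3t_k/\underline\alpha+t_{k-1}.$$

Eq (11) yields $\sum_{k<K}\|q_k\|^2=O(1)$, and Lemma 0.3 gives the first claim. ∎

Without cocoercivity, convergence remains uniform in each fixed dimension.

**Theorem 0.2** Let $u_3\le1$ and $\gamma E\le1$. Then $W_K(\mathcal M,n)\to0$ for every fixed $n$.

**Proof** Take $E=1$. If the claim fails, there are arbitrarily long runs whose last residual is at least some $c>0$. Translate each run so that $x^*=0$, and renumber it so that its last iterate is $x_0$.

By the Arzelà–Ascoli theorem and a diagonal argument, we can pass to a subsequence along which the maps converge locally uniformly to some $q\in\mathcal M(1)$, and each of $x_k$ $(k\le0)$ and $w_k,\nu_k,t_k$ $(k<0)$ converges. The limits satisfy $\|q(x_0)\|\ge c$, $\|x_k\|\le R$, Eq (8), $q(w_k)=\|q(w_k)\|\nu_k$, and

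$$\sum_{k<0}t_k^2\le R^2,\qquad t_k\ge\sigma\underline\alpha^2\|q(x_k)\|^2,\qquad\|x_k-w_k\|^2\le\|q(x_k)\|^2+t_{k-1}^2.$$

The last inequality comes from Eq (12).

Let $D_k$ be the distance from $x_k$ to the zero set of $q$, so that $\|q(x_k)\|\le D_k$. As $k\to-\infty$, we have $t_k\to0$ and $q(x_k)\to0$. Compactness then gives $D_k\to0$.

If $q(w_k)\ne0$, then $\nu_k^T(w_k-z)\ge0$ for every zero $z$, and Eq (8) gives $D_{k+1}^2+t_k^2\le D_k^2$. If $q(w_k)=0$, then Eq (8) with $z=w_k$ gives

$$D_{k+1}^2+t_k^2\le\|x_k-w_k\|^2\le D_k^2+t_{k-1}^2.$$

So $D_k^2+t_{k-1}^2$ is nonincreasing and tends to zero as $k\to-\infty$. Hence $D_0=0$, contradicting $\|q(x_0)\|\ge c$. ∎

## 4. Lower bounds up to the threshold

Slow rotations are the usual source of $K^{-1/2}$ lower bounds; see [6]. At $\gamma E=1$ we add a coordinate that almost vanishes at every trial point, so that the projection barely corrects it.

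**Theorem 0.3** Let $u_3,u_4>0$ and $\gamma E\le1$. There is $c>0$ such that $W_K(\mathcal C,2)\ge cK^{-1/2}$ for all large $K$. If $\gamma E=1$, then also $W_K(\mathcal C,3)\ge cK^{-1/4}$ for all large $K$.

**Proof** Take $E=1$ and identify $\mathbb R^2$ with $\mathbb C$. For small $\mu>0$ put $a=\mu^2+i\mu\sqrt{1-\mu^2}$. Then $\operatorname{Re}a=|a|^2=\mu^2$ and $|1-a|^2=1-\mu^2$. Both maps below belong to $\mathcal C(1)$.

**Function 1.** Let $q(z)=az$ and $x_1=R$. We have $t_k\le\|w_k-x_k\|\le N\mu\|x_k\|$, so $w_k\ne0$ for small $\mu$. Also $\nu_k^Tw_k=\mu\|w_k\|$. Eq (8) gives

$$\|x_{k+1}\|^2\ge(1-O(\mu^2))\|x_k\|^2.$$

The choice $\mu=K^{-1/2}$ proves the first claim.

**Function 2.** Let $\gamma=1$ and $q(z,\zeta)=(az,\zeta)$ on $\mathbb C\times\mathbb R$. Start at $z_1=R/2$ and $\zeta_1=\sqrt{R\mu/(32\sigma)}$. For small $\mu$, Eq (11) gives $|z_k|\le R$. Consider a step at which

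$$|z_k|\ge R/4,\qquad\zeta_1/2\le\zeta_k\le2\zeta_1,\qquad\|m_k\|\le\mu^3. \tag{16}$$

The first trial point is $w=((1-a)z_k,0)+m_k$, so $q(w)=(az_k+O(\mu^2),\,O(\mu^3))$. Therefore

$$\frac{-q(w)^Td_k}{\|q(w)\|}=\mu|z_k|+O(\mu^2),\qquad\sigma\|d_k\|^2\le\frac{R\mu}8+O(\mu^2).$$

For small $\mu$ this trial is accepted, and $x_{k+1}=x_k-(1+O(\mu))q(w)$. Hence

$$z_{k+1}=(1-a)z_k+O(\mu^2),\qquad\zeta_{k+1}=\zeta_k+O(\mu^3).$$

In particular, $|z_{k+1}|\ge|z_k|-O(\mu^2)$ and $y_k=O(\mu^2)$. Eq (10) gives $\|m_{k+1}\|=O(\mu^{7/2})\le\mu^3$.

Choose $\mu=c_0K^{-1/2}$ with a small constant $c_0$. For large $K$, induction gives Eq (16) for all $k\le K$. Thus $\|q_K\|\ge\zeta_1/2$, which proves the second claim. ∎

## 5. Counterexamples above the threshold

By Eq (7), the algorithm uses the direction of $q(w_k)$ and ignores its length. We first build a path whose trial points are zeros of a base map. We then assign very small values at those points to steer the projections.

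We use two extension theorems. Their use for worst-case examples follows [13, 14].

- **Kirszbraun's theorem** [15]. A nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. Applied to $I-2q/E$, it shows that data satisfying Eq (9) pairwise extend to a member of $\mathcal C(E)$.
- **Smooth convex interpolation** [14]. Finitely many triples $(z_i,v_i,f_i)$ are points, gradients and values of a convex function with $E$-Lipschitz gradient if and only if

$$f_i\ge f_j+v_j^T(z_i-z_j)+\frac{\|v_i-v_j\|^2}{2E}\quad\text{for all }i,j. \tag{17}$$

**Lemma 0.4** Let $q^0\in\mathcal C(E_0)$ with $E_0<E$, and let $X$ be a set on which $q^0$ never vanishes. Let $z^*,w_1,w_2,\dots$ be a finite or infinite list of zeros of $q^0$, and let $\nu_k$ be unit vectors. Suppose that for each $k$ there is $c_k>0$ such that

$$\nu_k^T(w_k-z)\ge c_k \tag{18}$$

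for $z=z^*$, for $z=w_j$ with $j>k$, and for all but finitely many $z\in X$.

Then some $q\in\mathcal C(E)$ equals $q^0$ on $X\cup\{z^*\}$ and satisfies $q(w_k)=\delta_k\nu_k$ with every $\delta_k>0$. If there are finitely many points and $q^0\in\mathcal G(E_0)$, we can take $q\in\mathcal G(E)$.

**Proof** Choose $\delta_1,\delta_2,\dots$ successively, with $0<\delta_k<(E-E_0)c_k$.

Let $z\in X\cup\{z^*\}$ satisfy Eq (18). For $s=w_k-z$, the vector $\delta_k\nu_k$ satisfies Eq (9) with constant $E-E_0$, and $q^0(w_k)-q^0(z)$ satisfies it with constant $E_0$. Their sum satisfies it with constant $E$.

At stage $k$ it remains to compare $w_k$ with the finitely many exceptional points of $X$ and with $w_1,\dots,w_{k-1}$. For $\delta_k=0$, each of these inequalities is strict. For $z\in X$, the reason is that $q^0(z)\ne0$ and $E_0<E$. For $w_j$, it is that $\delta_j^2<E\delta_jc_j$. So they all hold for small $\delta_k>0$, and Kirszbraun's theorem applies.

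Now let $q^0=\nabla F$, normalized by $\min F=0$. Assign the values of $F$ on $X\cup\{z^*\}$, and the value $\delta_kc_k/2$ at $w_k$. Since $\delta_k<Ec_k$, Eq (17) is strict in both directions between $w_k$ and any point that satisfies Eq (18) and carries zero value and gradient. It is also strict between $w_k$ and each point of $X$ when $\delta_k=0$. The same successive choice therefore ensures Eq (17) for all pairs. ∎

The next theorem prescribes the whole residual history, in the spirit of the GMRES theorem of Greenbaum et al. [16].

**Theorem 0.4** Let $u_3,u_4>0$ and $\gamma E>1$. There is $\varepsilon>0$ with the following property. For every positive sequence $(g_k)_{k\ge1}$ satisfying

$$\Big|\frac1{g_{k+1}}-\frac1{g_k}\Big|\le\varepsilon,\qquad\sum_{k\ge1}g_k^{3/2}\le\varepsilon, \tag{19}$$

there are $q\in\mathcal C(E)$ on $\mathbb R^2$ and a point $x_1$ at distance less than $R$ from a zero of $q$ such that Algorithm 1 gives $\|q_k\|=g_k$ for all $k$.

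**Proof** Take $\gamma=1$. Choose $h\in(1,2)$ and $\kappa\in(0,1)$ such that

$$E_0=\frac{h(1+2\kappa)^2}{1-\kappa}<E.$$

*The base map.* Let $J$ be counterclockwise rotation by $\pi/2$. Put $\omega(x)=1-1/\|x\|$ outside the closed unit disc and $\omega(x)=0$ on it. Define

$$q^0(x)=h\big(\omega x-\kappa\omega^{3/2}Jx\big).$$

Outside the disc, in the radial and tangential frame, its Jacobian is

$$A=h\begin{pmatrix}1&\kappa\omega^{3/2}\\-\frac\kappa2\omega^{1/2}(3-\omega)&\omega\end{pmatrix}.$$

With $Q=v_1^2+\omega v_2^2$, we have $v^TAv\ge h(1-\kappa)Q$ and $\|Av\|\le h(1+2\kappa)\sqrt Q$. Thus $\|Av\|^2\le E_0v^TAv$, that is, $\|2A-E_0I\|\le E_0$. This also holds inside the disc. Since $q^0$ is continuous and a segment meets the circle at most twice, integration gives $q^0\in\mathcal C(E_0)$.

At radius $1+\ell$, the residual norm is $G(\ell)=h\ell\sqrt{1+\kappa^2\ell/(1+\ell)}$. Here $G'\ge1$ and $\ell\le G(\ell)\le3\ell$. Put $\ell_k=G^{-1}(g_k)$. For small $\varepsilon$, Eq (19) gives $\ell_k\le\varepsilon^{2/3}$ and

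$$|\ell_{k+1}-\ell_k|\le|g_{k+1}-g_k|\le2\varepsilon g_k^2\le\tfrac15\kappa^2\ell_k^2. \tag{20}$$

The implied constants below do not depend on $k$ or $\varepsilon$.

*The path.* Start at $x_1=(1+\ell_1,0)$. Define $d_k$ by Eqs (5) and (6) with $q_k=q^0(x_k)$, and put $w_k=x_k+d_k$. We maintain

$$\|x_k\|=1+\ell_k,\qquad\|m_k\|\le\ell_k^2.$$

Write $\ell=\ell_k$, $\omega=\omega(x_k)$ and $e=x_k/\|x_k\|$. Then $q_k=h\ell(e-\kappa\sqrt\omega\,Je)$. For $\xi\in[-1,1]$ put

$$p=Je+\tfrac12\xi\kappa\sqrt\omega\,e,\qquad\lambda=\frac{d_k^Tp}{\|p\|^2}=h\kappa\big(1-\tfrac\xi2\big)\ell^{3/2}+O(\ell^2).$$

Then

$$\|x_k+\lambda p\|-\|x_k\|=\tfrac12h\kappa^2\xi\big(1-\tfrac\xi2\big)\ell^2+O(\ell^{5/2}).$$

The leading term is $\frac14h\kappa^2\ell^2$ at $\xi=1$ and $-\frac34h\kappa^2\ell^2$ at $\xi=-1$. By Eq (20) and the intermediate value theorem, some $\xi$ gives $\|x_k+\lambda p\|=1+\ell_{k+1}$. Fix it and set

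$$x_{k+1}=x_k+\lambda p,\qquad\nu_k=-p/\|p\|.$$

In this step the radius changes by $O(\ell^2)$ and $e$ changes by $O(\ell^{3/2})$. Hence $y_k=O(\ell^2)$. Eq (10) gives $\|m_{k+1}\|=O(\ell^3)\le\ell_{k+1}^2$, which completes the induction.

For small $\varepsilon$ we also have

$$\|w_k\|\le1-(h-1)\ell+O(\ell^{3/2})<1,\qquad\nu_k^T(x_k-w_k)=\lambda\|p\|>\sigma\|d_k\|^2.$$

The last inequality holds because its two sides have orders $\ell^{3/2}$ and $\ell^2$. So $q^0(w_k)=0$, and Eq (7) holds with strict inequality.

*The extension.* Both $x_{k+1}-x_k$ and

$$w_{k+1}-w_k=x_{k+1}-x_k-y_k+m_{k+1}-m_k$$

have the form $\lambda\big(Je+O(\sqrt\ell)\big)$. The path has total length $O(\sum\ell_k^{3/2})=O(\varepsilon)$. As $\varepsilon\to0$, all $x_k$ and $w_k$ therefore tend to $(1,0)$, and the directions of all these increments tend to $(0,1)$, uniformly in $k$.

For small $\varepsilon$, each $-\nu_k$ thus has positive inner product with every increment. Summing increments, and using $\nu_k^T(w_k-x_{k+1})=0$, gives

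$$\nu_k^T(w_k-w_j)\ge\nu_k^T(w_k-w_{k+1})>0\quad(j>k),$$

$$\nu_k^T(w_k-x_j)\ge\nu_k^T(x_{k+1}-x_{k+2})>0\quad(j\ge k+2).$$

Fix $z^*$ in the unit disc, within $R/2$ of $(1,0)$ and with positive second coordinate. For small $\varepsilon$, we have $\|x_1-z^*\|<R$ and $\nu_k^T(w_k-z^*)>0$ for all $k$.

Lemma 0.4 now applies with $X=\{x_k:k\ge1\}$. On the resulting map, Algorithm 1 computes the same directions, accepts every first trial and follows the constructed path. ∎

**Corollary 0.1** Let $u_3,u_4>0$ and $\gamma E>1$.

1. We have $\inf_KW_K(\mathcal C,2)>0$.
2. For every positive sequence $b_k\to0$, some $q\in\mathcal C(E)$ on $\mathbb R^2$ and some $x_1$ satisfying Assumption 3.1 give $\limsup_k\|q_k\|/b_k=\infty$.

**Proof** Choose $M$ with $M^{-3/2}+4/(\varepsilon\sqrt M)\le\varepsilon$. For each $K$, comparison with an integral shows that $g_k=1/(M+\varepsilon|k-K|)$ satisfies Eq (19). Since $g_K=1/M$, the first claim follows.

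For the second, put $M_j=4^jM$ for $j\ge1$, and choose increasing indices $K_j$ with $b_{K_j}\le1/(jM_j)$. Let

$$1/g_k=\min_j\big(M_j+\varepsilon|k-K_j|\big).$$

The first condition in Eq (19) holds, and $\sum g_k^{3/2}\le\sum_j2^{-j}\varepsilon=\varepsilon$. Finally, $g_{K_j}\ge jb_{K_j}$. ∎

Since $W_K\le ER$ always holds, Theorems 0.1 and 0.3 and Corollary 0.1 prove Eq (4).

The base map above is not a gradient. For large $\gamma E$, the conjugate term produces a failure even in convex minimization. In this example, returning the last trial point does not help either.

**Theorem 0.5** For all $u_3,u_4>0$ there is $\Gamma=\Gamma(u_3,u_4)$ with the following property. If $\gamma E>\Gamma$, there is $g>0$ such that, for every $K\ge3$, some $q\in\mathcal G(E)$ on $\mathbb R^2$ and some $x_1$ at distance less than $R$ from a zero give

$$\|q(x_K)\|=\|q(w_K)\|=g.$$

**Proof** Take $\gamma=1$ and put

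$$\tau_*=\frac{\min\{1,u_3\}}{2u_4N+1},\qquad r=\frac{4(3N+5)}{\tau_*},\qquad\Gamma=r^2.$$

Choose $g>0$ with $2r^2g<R$ and $2\sigma N^2rg<1$. Let $e_k$ be the first coordinate vector for odd $k$ and the second for even $k$. Define

$$q^0(x)=r^2\min\{e_{K-1}^Tx,0\}\,e_{K-1}+\max\big\{r^2\min\{e_K^Tx,0\},-g\big\}\,e_K.$$

This map belongs to $\mathcal G(r^2)$ and vanishes on the nonnegative quadrant.

For $k<K$ put $g_k=gr^{k-K+2}$ and $\ell_k=g_k/r^2$. Put $g_K=g$ and $\ell_K=2g$. We construct points

$$x_k=A_ke_{k-1}-\ell_ke_k,\qquad A_1=0,\qquad0\le A_{k+1}\le g_k.$$

At such points $q^0(x_k)=-g_ke_k$. Eqs (5), (6) and (10) give $d_k=g_k(e_k+\tau_ke_{k-1})$ with $0\le\tau_k\le N$. For $2\le k<K$,

$$\tau_k=\frac{\min\{1,u_3\}\,r}{u_4\sqrt{1+\tau_{k-1}^2}\sqrt{1+r^2}+1}\ge\tau_*.$$

Given $x_k$ with $k<K$, put $\eta_k=(A_k+\ell_{k+1})/g_k\le3/r$. Since $\eta_k(\tau_k+\eta_k)<1/4$, there is $\xi_k\in[\frac12,1]$ with

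$$\xi_k(1-\xi_k)=\eta_k(\tau_k+\eta_k).$$

Set $s_k=g_k(\xi_ke_k-\eta_ke_{k-1})$ and $x_{k+1}=x_k+s_k$. This point has the required form, with $A_{k+1}=g_k(\xi_k-r^{-2})$.

Put $w_k=x_k+d_k$ and $\nu_k=-s_k/\|s_k\|$. The equation for $\xi_k$ says that $s_k^T(d_k-s_k)=0$. Thus Eq (7) holds strictly, because

$$t_k=\|s_k\|\ge g_k/2>\sigma N^2g_k^2.$$

For $k<K$, the point

$$w_k=g_k(1-r^{-2})e_k+(A_k+\tau_kg_k)e_{k-1}$$

is a zero of $q^0$. So is $z^*=r^2g(1,1)$.

Fix $k<K$, and let $(z,H)$ be either $(w_j,g_j)$ with $k<j<K$, or $(z^*,r^2g)$. Both coordinates of $z$ lie in $[\tau_*H/2,(N+1)H]$, and $g_k\le H/r$. Therefore

$$\frac{s_k^T(z-w_k)}{g_k}\ge H\Big(\frac{\tau_*}4-\frac{3(N+1)}r-\frac1r\Big)>0.$$

This verifies Eq (18).

Finally, $w_K=x_K+d_K$ satisfies $q^0(w_K)=-ge_K$. It passes the line search strictly, since $g>\sigma N^2g^2$. Apply the gradient case of Lemma 0.4 to the zeros $z^*,w_1,\dots,w_{K-1}$ and the set $X=\{x_1,\dots,x_K,w_K\}$. On the resulting map, Algorithm 1 follows the constructed path. ∎

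This construction needs the conjugate term. Eq (18) with $z=w_{k+1}$ implies $s_k^Td_{k+1}>0$. If $d_{k+1}$ were $-q_{k+1}$, convexity would force the objective to decrease along the steered path.

**Smooth examples.** The maps in [3] are continuously differentiable. For each fixed $K$, the examples in Corollary 0.1(1) and Theorem 0.5 can be made $C^\infty$ and strongly monotone, at the cost of halving the lower bound. The modulus of strong monotonicity depends on $K$.

To see this, build the example with a slightly smaller $E$ and add $\eta(x-z^*)$ with small $\eta>0$. Then convolve with a smooth probability density supported in the ball of radius $\eta^2$ about the origin. The result remains in $\mathcal C(E)$, respectively $\mathcal G(E)$. It is $\eta$-strongly monotone and has a zero within $E\eta$ of $z^*$. Along the original path all residuals are nonzero and every first trial is accepted strictly. Hence the first $K$ iterates and trial points converge to the original ones as $\eta\to0$.

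## 6. Conclusion

(i) For $u_3\le1$ and each fixed $n\ge2$, the last residual of the algorithm of [3] converges uniformly under Assumption 3.1 if and only if $\gamma E\le1$. For cocoercive maps and $n\ge3$, Eq (4) gives its exact order. We have not determined the order for general monotone maps when $\gamma E\le1$, or whether the upper bounds extend to $u_3>1$.

(ii) For all $u_3,u_4>0$ and $\gamma E>1$, no last-iterate rate can be added to the convergence theorem of [3], even for smooth cocoercive equations in the plane. For sufficiently large $\gamma E$, the same holds for convex minimization, where the exact threshold remains open. These examples concern a fixed number of iterations. Stopping by a residual tolerance or keeping the best iterate retains the guarantee of Lemma 0.1.
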